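\documentclass[onecolumn, draftclsnofoot]{IEEEtran}
\usepackage{amsmath, amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Slack due-window assignment of linear time-dependent deteriorating jobs is NP-hard with a bounded window size or with parallel machines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cheng and Cheng gave an $O(n^2\log n)$ algorithm for single machine slack due-window assignment with $n$ linearly deteriorating jobs and an optional maintenance activity. We show that polynomial solvability is lost, unless P${}={}$NP, if the window size is bounded, is prescribed, or has a quadratic cost. Each of these problems is strongly NP-hard. Each is also NP-hard, with the other data in binary, when every normal processing time is 1 or 2. Without deterioration all three are solvable in $O(n\log n)$ time. On any fixed number $m\geq2$ of identical machines, the problem with the original objective is strongly NP-hard, and it is also NP-hard with three distinct normal processing times. The common deteriorating factor and the unit costs are part of the input in all these results.
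\end{abstract}

\section{Introduction}

A supplier who quotes a delivery interval is seldom free to make it arbitrarily wide. The customer may fix its size, set a limit on it, or object more than proportionally as it grows. For constant processing times and a common due-window, a fixed size causes no difficulty: \cite{liman} found the best window location and job sequence in $O(n\log n)$ time.

In the slack due-window model, the window of a job is a common interval shifted by the processing time of that job. \cite{oron} solved this model with a linear cost for the window size, and \cite{mor} added a rate-modifying activity. Linearly deteriorating jobs and a deteriorating maintenance activity were treated in \cite{cyy} for a common window. Cheng and Cheng \cite{cc} treated them for slack windows, gave an $O(n^2\log n)$ algorithm, and proposed parallel identical machines for further study. For constant processing times and a common due-date, the assignment problem on a fixed number of identical machines is NP-hard but pseudo-polynomially solvable \cite{de}.

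In this paper we give limits on extending the result of \cite{cc}. We construct instances of their problem in which deterioration cancels earliness exactly. Every order of the early jobs is then optimal, but the window size depends on the order. A restriction on the size therefore asks for an order with a given makespan, and so does a second machine. We prove that the resulting problems are strongly NP-hard. We also prove that, with binary data, two distinct normal processing times suffice for NP-hardness on one machine, and three suffice on parallel machines. On one machine, two is the least possible number unless P${}={}$NP.

The closest hardness results that we know concern more general ordering problems. \cite{kubo} showed that it is strongly NP-hard to reach a target value by composing monotone linear functions, whose slopes may differ. \cite{sato} reduced satisfiability to the equation $\sum_iU_iV_{\pi(i)}=T$ in an unknown permutation $\pi$, where both vectors are given in the input. In our setting all slopes equal $1+b$, where $b$ is the deteriorating factor, so one vector is a geometric progression. In the case of two processing times we prove, in effect, that Subset Sum with a given cardinality and a tolerance is NP-hard on a geometric progression. That proof borrows a factorization argument of Ljunggren \cite{ljunggren} and the idea of splitting a sparse polynomial at a gap \cite{lenstra}.

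Section~\ref{sec2} defines the problems. Section~\ref{sec3} proves that it is hard to attain a given makespan, and Section~\ref{sec4} derives the main theorems. Section~\ref{sec5} gives a numerical example, and the last section concludes.

\section{Model formulation}
\label{sec2}

Jobs $J_1,\dots,J_n$ are available at time zero and are processed without preemption. Job $J_j$ has normal processing time $a_j>0$ and actual processing time
\begin{equation}
p_j=a_j+bt .
\end{equation}
Here $t$ is the time from zero, or from the end of a preceding maintenance activity, to the starting time $S_j$ of the job. The machine may be maintained at most once, directly after a job. A maintenance activity that begins at time $t'$ lasts $\mu+\sigma t'$, where $\mu>0$ and $\sigma\geq0$. We put $r=1+b$ and $y^+=\max\{0,y\}$. The subscript $[j]$ refers to the job in position $j$.

The scheduler chooses $0\leq q^{(1)}\leq q^{(2)}$. Job $J_j$ receives the window $[p_j+q^{(1)},p_j+q^{(2)}]$, whose size is $D=q^{(2)}-q^{(1)}$. Its earliness and tardiness are therefore $(q^{(1)}-S_j)^+$ and $(S_j-q^{(2)})^+$. For unit costs $\alpha,\beta,\gamma,\delta>0$, the total cost is
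\begin{equation}
\label{eq:z}
Z=\sum_{j=1}^n\Big(\alpha(q^{(1)}-S_j)^++\beta(S_j-q^{(2)})^++\gamma(p_j+q^{(1)})+\delta D\Big).
\end{equation}
Minimizing $Z$ is the problem of \cite{cc}, which we call P0. We study four variants.
\begin{itemize}
\item P1: the constraint $D\leq\bar D$ is added, where $\bar D$ is given.
\item P2: the constraint $D=\bar D$ is added.
\item P3: the term $\delta D$ in \eqref{eq:z} is replaced by $\delta D^2$.
\item P4: there are $m$ identical machines. Each may be maintained at most once, and $q^{(1)},q^{(2)}$ are common to all machines.
\end{itemize}

We allow idle time. The schedules that we construct use none, so the results also hold if it is forbidden. In our instances $\mu$ is so large that maintenance is useless. Hence the results hold for every $\sigma$, and also for the models without maintenance.

All data are rational. In our strong NP-hardness results, the $a_j$ and $1/b$ are integers, and every numerator and denominator, including those of the cost threshold, is bounded by a polynomial in $n$.

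The reductions pass through an auxiliary problem. Suppose that $k$ jobs with normal processing times $c_1,\dots,c_k$ are processed in the order $\pi$, from time zero and without idle time or maintenance. Their makespan is
\begin{equation}
\label{eq:L}
L(\pi)=\sum_{j=1}^k c_{[j]}r^{k-j}.
\end{equation}

{\bf Target Makespan (TM).} We are given positive integers $c_1,\dots,c_k$ with $k\geq2$, and rationals $b>0$, $L^*\geq1$ and $\eta\geq0$ with
\begin{equation}
\label{eq:small}
b(k+2)\leq0.9,\qquad \eta\leq b/2 .
\end{equation}
Let $\Delta=\min_\pi|L(\pi)-L^*|$. It is promised that either $\Delta\leq\eta$ (a yes-instance) or $\Delta>25\eta$ (a no-instance), and we must decide which.

For $\eta=0$ the promise always holds, and TM asks whether some order has makespan exactly $L^*$.

\section{Properties of the makespan}
\label{sec3}

\begin{lemma}
\label{le1}
TM is NP-hard when $\eta=0$ and $c_1,\dots,c_k$, $1/b$ and $L^*$ are integers bounded by a polynomial in $k$.
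\end{lemma}

{\bf Proof:} The following problem is NP-complete \cite{yu}. Given integers $v_1,\dots,v_h$ and $e$, are there permutations $\lambda,\lambda'$ of $\{1,\dots,h\}$ with $v_i+\lambda(i)+\lambda'(i)=e$ for all $i$? Put $w_i=v_i-e+2h+1$. We may assume $1\leq w_i\leq2h$, since otherwise the answer is no. The question is then whether the $w_i$ can be ordered so that
\begin{equation}
\label{eq:match}
\{w_{[j]}+j:1\leq j\leq h\}=\{h+1,\dots,2h\}.
\end{equation}

Let $Q=20h$, $b=1/Q$ and $L^*=3hQ^2$. Write $J(u,u')$ for a job with normal processing time $Q^2+Q(u'-u)-u$. We take $k=3h$ jobs:
\begin{itemize}
\item type A: $J(0,3w_i+3)$ for $1\leq i\leq h$;
\item type B: $J(3y,10h)$ for $h<y\leq2h$;
\item type C: $J(10h+3j-2,1-3j)$ for $1\leq j\leq h$.
\end{itemize}
Their normal processing times are positive and $O(h^2)$, and \eqref{eq:small} holds.

Write $\langle t,v\rangle$ for the time $Q^2t+Qv$, where $t,v$ are integers and $0\leq v<Q$. If $J(u,u')$ starts at $\langle t,v\rangle$, it ends at
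\[
Q^2(t+1)+Q(u'+t)+(Q+1)(v-u).
\]
Since $0\leq u<Q$, this is a multiple of $Q$ exactly when $v=u$. In that case the job ends at $\langle t+1,u'+t\rangle$, provided that $0\leq u'+t<Q$.

Suppose that $L(\pi)=L^*$, and let $C_0=0,C_1,\dots,C_k$ be the successive completion times. The recurrence $C_j=rC_{j-1}+c_{[j]}$ shows that the denominator of $C_{j-1}/Q$ divides a power of $Q$. Read backwards from $C_k=L^*$, it gives $C_{j-1}/Q=(C_j-c_{[j]})/(Q+1)$, so this denominator also divides a power of $Q+1$. Hence every $C_j$ is a multiple of $Q$, and every job starts with $v=u$.

The order is now determined in rounds. Round $j$ begins at $\langle3j-3,0\rangle$, where only a job of type A can start. If that job carries the number $w_{[j]}$, it ends at $\langle3j-2,3(w_{[j]}+j)\rangle$. As $0<3(w_{[j]}+j)\leq9h$, the next job must be the job of type B with $y=w_{[j]}+j$. This ends at $\langle3j-1,10h+3j-2\rangle$. The $j$th job of type C must follow, and it ends at $\langle3j,0\rangle$. Each job of type B is used once, so \eqref{eq:match} holds.

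Conversely, an order satisfying \eqref{eq:match} defines $h$ such rounds, which end at $\langle3h,0\rangle=L^*$. \hfill $\Box$

We next turn to two distinct normal processing times. The instance will now be encoded in the digits of $b$ and $L^*$. We reduce from Independent Set, which is NP-complete \cite{gj}. We are given a simple graph with vertices $0,\dots,\nu-1$ and $\ell\geq1$ edges, and an integer $K$ with $1\leq K\leq\nu$. The question is whether some $K$ vertices are pairwise non-adjacent. Put
\[
h=\nu+3\ell,\quad g=h^3,\quad d=2g^2,\quad N=20gd,\quad s_i=i+hi^2\quad(0\leq i<h).
\]
Then $0\leq s_i<g$. For $i<j$, the difference $s_j-s_i$ determines $j-i$ and $j^2-i^2$, and hence $i$ and $j$.

Let $B_0(x)=1$. For $1\leq z\leq\ell$, let $B_z(x)=1+x^{e_z}$, where $e_z=s_j-s_i$ and $\{i,j\}$, $i<j$, is the $z$th edge. For $\ell<z<3\ell$, let $B_z(x)=-1$. Call a polynomial \emph{binary} if all its coefficients are 0 or 1. For $0\leq z\leq\ell$, let $Y_z$ be the binary polynomial with the same exponents as $B_z(x)\sum_{i<\nu}x^{s_i}$. Define
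\begin{equation}
B(x)=\sum_{z=0}^{3\ell-1}x^{2gs_z}B_z(x),\qquad Y(x)=\sum_{z=0}^{\ell}x^{2gs_z}Y_z(x),\qquad P(x)=x^N-B(x).
\end{equation}
The polynomial $B$ has $4\ell$ terms with coefficients $\pm1$, and $B(0)=1$, $B(1)=2$. The polynomial $Y$ is binary, and $\nu<Y(1)\leq g$. Both have degree less than $d$.

\begin{lemma}
\label{le2}
(i) Different pairs of exponents of $P$ have different positive differences.

(ii) Let $V$ be binary with $\deg V<g$. Then $Y-BV$ is binary if and only if $V=\sum_{i\in I}x^{s_i}$ for an independent set $I$.
\end{lemma}

{\bf Proof:} (i) The differences that involve $N$ are distinct and exceed $N-d>d$, while all others are less than $d$. The differences within one summand of $B$ are the distinct numbers $e_z<g$. A difference between summands $z<z'$ equals $2g(s_{z'}-s_z)$ plus one of the offsets $0$, $e_{z'}$, $-e_z$, $e_{z'}-e_z$, as far as these are defined. The offsets are distinct and lie in $(-g,g)$. So the difference exceeds $g$, and it determines $z$, $z'$ and the offset.

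(ii) The exponents contributed to $Y-BV$ by index $z$ lie in $[2gs_z,2gs_z+2g)$, and these ranges are disjoint. For $z=0$ we need $Y_0-V$ to be binary, which means that $V=\sum_{i\in I}x^{s_i}$ for a vertex set $I$. Given this, $Y_z-B_zV$ with $1\leq z\leq\ell$ fails to be binary exactly when two exponents of $V$ differ by $e_z$. That happens exactly when $I$ contains both ends of the $z$th edge. An index $z>\ell$ contributes a shifted copy of $V$ and imposes no condition. \hfill $\Box$

For $|x-1|\leq1/N$ we have
\begin{equation}
\label{eq:near}
|B(x)-2|\leq4\ell\cdot 2d/N<0.1 .
\end{equation}
Since $(1+0.5/N)^N<1.9$ and $(1+0.8/N)^N>2.1$, the polynomial $P$ changes sign on $[1+0.5/N,\,1+0.8/N]$. Let $\rho$ be any root of $P$ in this interval. We do not know that $P$ is irreducible, but the next lemma is enough for our purpose.

\begin{lemma}
\label{le3}
Let $F$ be an integer polynomial with $\deg F<N+g$ and at most $2g$ nonzero terms. If $F(\rho)=0$, then $F=PV$ for an integer polynomial $V$.
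\end{lemma}

{\bf Proof:} For a polynomial $f$ write $f^*(x)=x^{\deg f}f(1/x)$. Let $M$ be the minimal polynomial of $\rho$, and write $P=MR$. Both factors are monic integer polynomials with constant term $\pm1$.

We first show, by the method of \cite{ljunggren}, that $R^*=\pm R$ or $M^*=\pm M$. The polynomial $H=MR^*$ has degree $N$ and a nonzero constant term, and
\begin{equation}
\label{eq:auto}
H(x)H(1/x)=P(x)P(1/x).
\end{equation}
Let $t=4\ell+1$ be the number of terms of $P$. The constant terms in \eqref{eq:auto} show that the squares of the coefficients of $H$ sum to $t$, so $H$ has at most $t$ terms. By Lemma~\ref{le2}(i), the right side has $\binom t2$ terms of positive degree. Hence $H$ has exactly $t$ terms, its coefficients are $\pm1$, and its exponents have the same differences as those of $P$, each occurring once.

Exactly $t-1$ of these differences exceed $N-d$, and the others are less than $d$. As 0 is an exponent of $H$, every exponent of $H$ is less than $d$ or greater than $N-d$. Let there be $t_1$ of the first kind and $t_2$ of the second. Counting the large differences gives $t_1t_2=t-1=t_1+t_2-1$, so $t_1=1$ or $t_2=1$. Thus one of $\pm H,\pm H^*$ equals $x^N-B'(x)$ with $\deg B'<d$. The terms of degree at least $d$ in \eqref{eq:auto} give $B'=B$. So $H=\pm P$ or $H=\pm P^*$, that is, $R^*=\pm R$ or $M^*=\pm M$.

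Now consider
\[
\Gamma(x)=x^{\deg B}\big(1-B(x)B(1/x)\big)=x^{\deg B}P^*(x)+B^*(x)P(x).
\]
This polynomial has degree less than $2d$, and $\Gamma(0)\neq0$. Every common divisor of $P$ and $P^*$ divides it. By \eqref{eq:near}, $\Gamma(\rho)\neq0$, so $M^*\neq\pm M$. Hence $R^*=\pm R$, and $R$ divides $\Gamma$. As $M$ divides $F$, we obtain
\begin{equation}
\label{eq:G}
\Gamma F=PG=x^NG-BG
\end{equation}
for an integer polynomial $G$. Here $\deg G<g+2d$, so $\deg(BG)<4d$.

The interval $[4d,N)$ contains $2g+1$ disjoint intervals of the form $[w,w+2d)$ with $w$ an integer. One of them contains no exponent of $F$. For this $w$, write $F=F_0+F_1$, where $\deg F_0<w$ and $x^{w+2d}$ divides $F_1$. The terms of degree at least $w+2d$ in \eqref{eq:G} give $\Gamma F_1=x^NG$. Since $\Gamma(0)\neq0$, it follows that $F_1=x^NV$ for an integer polynomial $V$, and that $G=\Gamma V$. Then \eqref{eq:G} gives $F=PV$. \hfill $\Box$

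\begin{lemma}
\label{le4}
TM is NP-hard when every $c_i$ is 1 or 2.
\end{lemma}

{\bf Proof:} Let $k=N+g$ and $\eta=2^{-kN}/30$. By bisection, compute in polynomial time a rational $r\in[1+0.5/N,\,1+0.8/N]$ that lies within $\eta/(3k^2)$ of a root $\rho$ of $P$ in the same interval. Put $b=r-1$, so that \eqref{eq:small} holds. Give $Y(1)-K$ jobs the normal processing time 2, and the others 1. Let
\[
L^*=\sum_{j=0}^{k-1}r^j+Y(r).
\]
By \eqref{eq:L}, the possible values of $L(\pi)-L^*$ are the numbers $F(r)$, where $F=U-Y$ and $U$ is binary with $\deg U<k$ and $U(1)=Y(1)-K$. Each such $F$ has coefficients in $\{-1,0,1\}$ and at most $2g$ terms. Its derivative between $r$ and $\rho$ is at most $3k^2$ in absolute value, so $|F(r)-F(\rho)|\leq\eta$.

Suppose that $I$ is an independent set of size $K$. Put $V=\sum_{i\in I}x^{s_i}$ and
\begin{equation}
\label{eq:U}
U=(Y-BV)+x^NV .
\end{equation}
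By Lemma~\ref{le2}(ii), $U$ is binary. Also $\deg U<k$, and $U(1)=Y(1)-V(1)=Y(1)-K$ because $B(1)=2$. Since $F=PV$ vanishes at $\rho$, we have $\Delta\leq\eta$.

Suppose instead that there is no independent set of size $K$. If some $F=U-Y$ vanished at $\rho$, Lemma~\ref{le3} would give \eqref{eq:U} with $\deg V<g$. As $\deg(Y-BV)<N$, both $V$ and $Y-BV$ would be binary, and setting $x=1$ would give $V(1)=K$. This contradicts Lemma~\ref{le2}(ii).

So $F(\rho)$ is a nonzero algebraic integer, and the product of $F(\rho')$ over the at most $N$ conjugates $\rho'$ of $\rho$ is a nonzero integer. Each $\rho'$ is a root of the monic polynomial $P$, whose coefficients lie in $\{-1,0,1\}$. Hence $|\rho'|<2$ and $|F(\rho')|<2^k$. It follows that $|F(\rho)|\geq2^{-kN}=30\eta$ for every $F$, and so $\Delta\geq29\eta$. \hfill $\Box$

\section{Computational complexity}
\label{sec4}

Take an instance of TM and call its $k$ jobs \emph{items}. Let $c=\max_ic_i$. We build an instance of P0 with the same $b$ and with $n=k+2$ jobs, namely the items and two further jobs of normal processing time $c$. Let $A$ be the sum of all $n$ normal processing times, and put
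\begin{equation}
\label{eq:par}
\gamma=\frac{2/b-1/r-2k-1}{n+r},\quad \theta=n\gamma+2k+1,\quad \alpha=2,\quad\beta=2\theta,\quad\delta=\frac{\theta}{n}.
\end{equation}
By \eqref{eq:small}, the numerator of $\gamma$ is at least 2, so $n\gamma\geq1$. Moreover $\theta+r\gamma=2/b-1/r$, so $\theta\leq2/b$. Finally put
\[
W=\frac2b-\gamma,\qquad Z_0=\gamma A+W(A-c)-\frac cr,\qquad\mu=\lceil Z_0\rceil+1 .
\]
We write $\hat Z$ for the cost \eqref{eq:z} in this instance.

\begin{lemma}
\label{le5}
(i) For every order $\pi$ of the items and every $\xi\in[0,1]$, there is a solution with $D=c+bL(\pi)+\xi$ and $\hat Z=Z_0+\xi$.

(ii) If a solution has $\hat Z<Z_0+1/2$, then its last two jobs have normal processing time $c$, and the order $\pi$ of its first $k$ jobs satisfies
\[
|D-c-bL(\pi)|\leq\hat Z-Z_0 .
\]
In particular, $Z_0$ is the optimal cost.
\end{lemma}

{\bf Proof:} Index the starting times by position. If a job follows the maintenance activity, then
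\[
\hat Z\geq n\gamma q^{(1)}+\theta D+2\theta(S_n-q^{(2)})^+\geq S_n\geq\mu\geq Z_0+1 .
\]
We may therefore assume that no job follows it. Then $p_{[j]}=a_{[j]}+bS_j$. Let $I_0=S_1$ and $I_j=S_{j+1}-rS_j-a_{[j]}$ for $1\leq j<n$ be the idle times, and let $I$ be their sum.

In \eqref{eq:z}, we bound the earliness of each of the first $k$ jobs from below by $q^{(1)}-S_j$. We apply $2y^+=y+|y|$ to the earliness of job $n-1$ and to the tardiness of job $n$, and we drop the other earliness and tardiness terms. By \eqref{eq:par}, the terms that are linear in $q^{(1)}$ and $q^{(2)}$ cancel. We obtain
\begin{equation}
\label{eq:low}
\hat Z\geq\gamma A+\Phi+|q^{(1)}-S_{n-1}|+\theta|q^{(2)}-S_n|,
\end{equation}
where
\[
\Phi=(\gamma b-2)\sum_{j=1}^kS_j+(\gamma b-1)S_{n-1}+(\gamma b+\theta)S_n .
\]
Equality holds in \eqref{eq:low} if $S_k\leq q^{(1)}\leq S_{n-1}$ and $q^{(2)}=S_n$.

Since $\gamma b-2=-bW$ and $\gamma b+\theta=W-1/r$, we have
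\begin{equation}
\label{eq:phi}
\begin{split}
\Phi&=W\Big(S_n-b\sum_{j<n}S_j\Big)-\Big(\frac{S_n}{r}-S_{n-1}\Big)\\
&=W(A-a_{[n]}+I)-\frac{a_{[n-1]}+I_{n-1}}{r}.
\end{split}
\end{equation}
Thus $\Phi$ does not depend on the order of the first $k$ jobs.

For (i), process the items in the order $\pi$ and then the two further jobs, without idle time. Take $q^{(1)}=S_{n-1}-\xi\geq S_k$ and $q^{(2)}=S_n$. As $S_n-S_{n-1}=c+bL(\pi)$, the claim follows from \eqref{eq:low} and \eqref{eq:phi}.

For (ii), note that $W-1/r\geq\theta\geq1$ and $1/r\geq1/2$. Hence \eqref{eq:low} and \eqref{eq:phi} give
\begin{equation}
\label{eq:res}
\hat Z-Z_0\geq(c-a_{[n]})+\tfrac12(c-a_{[n-1]})+I+|q^{(1)}-S_{n-1}|+|q^{(2)}-S_n| .
\end{equation}
The normal processing times are integers not exceeding $c$, so $a_{[n-1]}=a_{[n]}=c$. Then
\[
S_n-S_{n-1}=c+bL(\pi)+b\sum_{j=0}^kr^{k-j}I_j+I_{n-1}.
\]
By \eqref{eq:small}, $br^k\leq1$. So $S_n-S_{n-1}$ differs from $c+bL(\pi)$ by at most $I$. The claim follows from \eqref{eq:res} and the triangle inequality. \hfill $\Box$

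The optimal window sizes in this instance are therefore exactly the numbers $c+bL(\pi)$. Lemma~\ref{le1} now gives a statement about the problem of \cite{cc} itself.

\begin{corollary}
It is strongly NP-hard to decide whether an instance of P0 has an optimal solution with a given window size.
\end{corollary}

We now prove the main results.

\begin{theorem}
\label{th1}
Each of the problems P1, P2 and P3 is strongly NP-hard. Each is also NP-hard when $a_j\in\{1,2\}$ for all $j$ and the other data are given in binary.
\end{theorem}

{\bf Proof:} We use the instance above and change only the treatment of the window size.

For P1 and P2, let $\bar D=c+b(L^*+\eta)$ and $\delta=(\theta-1)/n$, so that $Z=\hat Z-D$. The cost threshold is $Z_0-\bar D+2b\eta$.

If $|L(\pi)-L^*|\leq\eta$, then $\xi=\bar D-c-bL(\pi)$ lies in $[0,2b\eta]$. Lemma~\ref{le5}(i) gives a solution with $D=\bar D$ that meets the threshold. Conversely, suppose that a solution with $D\leq\bar D$ meets the threshold. Then
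\[
(\hat Z-Z_0)+(\bar D-D)\leq2b\eta<1/2 .
\]
Lemma~\ref{le5}(ii) gives an order $\pi$ with $|\bar D-c-bL(\pi)|\leq2b\eta$. So $\Delta\leq3\eta$, and the instance of TM is a yes-instance.

For P3, let $\bar D=c+bL^*$, $\kappa=\theta/(2\bar D)$ and $\delta=\kappa/n$. Then $\kappa b\leq1$ and
\[
Z=\hat Z+\kappa(D-\bar D)^2-\kappa\bar D^2 .
\]
The threshold is $Z_0-\kappa\bar D^2+\kappa b^2\eta^2$. A yes-instance meets it by Lemma~\ref{le5}(i) with $\xi=0$. Conversely, since $\hat Z\geq Z_0$, a solution that meets it has $|D-\bar D|\leq b\eta$ and $\hat Z-Z_0\leq\kappa b^2\eta^2\leq b\eta$. Lemma~\ref{le5}(ii) gives $\Delta\leq2\eta$.

The reductions take polynomial time and introduce no new normal processing time. For the instances of Lemma~\ref{le1}, every number that they produce has a polynomially bounded numerator and denominator. The two assertions now follow from Lemmas~\ref{le1} and~\ref{le4}. \hfill $\Box$

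Theorem~\ref{th1} is sharp in two respects. First, if all $a_j$ are equal, there is only one sequence. For each position of the maintenance activity, what remains is a linear or convex quadratic program.

Second, deterioration is needed. Let $b=0$ and $\omega_j=\min\{n\gamma+\alpha j,\beta(n-j)\}$. A unit of time between the $j$th and $(j+1)$th starting times costs $n\gamma+\alpha j$ if it precedes $q^{(1)}$, and $\beta(n-j)$ if it follows $q^{(2)}$. Apart from the size cost and the constant $\gamma\sum_ja_j$, a solution with window size $D$ therefore costs at least
\[
\int_0^\infty\Big(\sum_{j:\,\omega_j>s}a_{[j]}-D\Big)^+ds .
\]
The sequence $\omega_j$ first increases and then decreases. So the bound is attained, without idle time, by an interval $[q^{(1)},q^{(2)}]$ that covers the time units with the largest weights. Giving the shortest jobs the largest $\omega_j$ minimizes the integrand for all $s$ and $D$ at once. The resulting function of $D$ has at most $n$ linear pieces. Hence P1, P2 and P3 are solvable in $O(n\log n)$ time, in analogy with \cite{liman}.

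On parallel machines no restriction on the window is needed, because the other machines supply the target.

\begin{theorem}
\label{th2}
For every fixed $m\geq2$, problem P4 is strongly NP-hard. It is also NP-hard when there are at most three distinct normal processing times and the data are given in binary.
\end{theorem}

{\bf Proof:} Take an instance of TM, and put $\Lambda=L^*+\eta$ and $c_\Sigma=\sum_ic_i$. To the items add $2m-1$ \emph{long} jobs of normal processing time $\Lambda$, so that $n=k+2m-1$. Keep $b$, and let
\[
\gamma=\Lambda+c_\Sigma/b,\quad\alpha=1+\gamma b,\quad\delta=\alpha+\gamma,\quad\beta=\theta=n\delta .
\]
Then $\theta-n\geq n\gamma\geq2/b$. Define
\[
\Psi_0=(\theta-m)\Lambda-(\Lambda-c_\Sigma)/b,\qquad\Psi_1=\Psi_0+2\eta(1/b+1).
\]
The cost threshold is $\gamma\sum_ja_j+\Psi_1$, and $\mu$ is the least positive integer above it.

Let $S_{\max}$ be the latest starting time. As in Lemma~\ref{le5}, $Z\geq S_{\max}$. So in a solution that meets the threshold, no job follows a maintenance activity. For such solutions, bound every earliness from below by $q^{(1)}-S_j$, and the total tardiness by $S_{\max}-q^{(2)}$. This gives
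\begin{equation}
\label{eq:psi}
Z\geq\gamma\sum_ja_j+\Psi,\qquad\Psi=\theta S_{\max}-\sum_jS_j,
\end{equation}
with equality if $q^{(1)}=q^{(2)}=S_{\max}$. Note also that items processed from time zero without idle time, with makespan $L$, have starting times that sum to $(L-c_\Sigma)/b$.

Suppose that some order has makespan $L$ with $|L-L^*|\leq\eta$, so that $0\leq\Lambda-L\leq2\eta$. Process the items in this order on the first machine, followed by a long job. Process two long jobs on every other machine. Without idle time, $S_{\max}=\Lambda$ and
\[
\Psi=\Psi_0+(\Lambda-L)(1/b+1)\leq\Psi_1 .
\]
So the threshold is met.

Conversely, suppose that $\Psi\leq\Psi_1$. Two long jobs share a machine, so $S_{\max}=\Lambda+y$ with $y\geq0$. We have $\Psi\geq(\theta-n)(\Lambda+y)$. By \eqref{eq:small}, $2\eta(1/b+1)\leq2\leq m\Lambda$, so $\Psi_1\leq\theta\Lambda+c_\Sigma/b$. Therefore
\[
(\theta-n)y\leq n\Lambda+c_\Sigma/b<n\gamma\leq\theta-n,
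\]
and $y<1$.

Every job takes at least one unit of time. Hence a long job that is not last on its machine is the only job there that is not last. It follows that $m-1$ machines carry two long jobs each and nothing else. The remaining machine carries all $k\geq2$ items, followed by one long job.

Let $\pi$ be the order of the items, and let $L=L(\pi)$. Then $L\leq\Lambda+y$. The delay caused by idle time never decreases along a machine. So each item starts at most $\Lambda+y-L$ later than it would without idle time. On a machine with two long jobs, the first starts by time $y$. Hence the starting times of the long jobs sum to at most $m\Lambda+(2m-1)y$. Altogether,
\begin{equation*}
\begin{split}
\Psi&\geq\theta(\Lambda+y)-(L-c_\Sigma)/b-k(\Lambda+y-L)-m\Lambda-(2m-1)y\\
&=\Psi_0+(\theta-n)y+(\Lambda-L)(1/b-k)\\
&\geq\Psi_0+|\Lambda-L|(1/b-k).
\end{split}
\end{equation*}
For $L>\Lambda$, the last step uses $y\geq L-\Lambda$ and $\theta-n\geq2/b$. By \eqref{eq:small},
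\[
|\Lambda-L|\leq2\eta\,\frac{1+b}{1-bk}\leq20\eta .
\]
So $\Delta\leq21\eta$, and the instance of TM is a yes-instance.

The reduction introduces one new normal processing time. For the instances of Lemma~\ref{le1}, all its numbers are polynomially bounded integers. Lemmas~\ref{le1} and~\ref{le4} complete the proof. \hfill $\Box$

\section{Numerical example}
\label{sec5}

We illustrate the construction of Lemma~\ref{le5}.

{\bf Example~1.} Take the items $1,2,3$ and $b=0.1$. The $n=5$ normal processing times are $1,2,3,3,3$, and $\mu=185$. After the unit costs in \eqref{eq:par} are multiplied by 671, they become $\alpha=1342$, $\beta=22694$, $\gamma=1330$ and $\delta=2269.4$.

\textit{Solution:} Table~\ref{tbl1} lists the optimal solutions of P0. They have equal costs and different windows.

\begin{table}[!htb]
\centering
\caption{The optimal solutions of P0 in Example~1.}
\label{tbl1}
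\begin{tabular}{ccccc}
\hline
Normal processing times & $q^{(1)}$ & $D$ & Total earliness & $Z$\\ \hline
(1,2,3,3,3) & 6.41 & 3.641 & 15.13 & 122940\\
(1,3,2,3,3) & 6.51 & 3.651 & 14.43 & 122940\\
(2,1,3,3,3) & 6.52 & 3.652 & 14.36 & 122940\\
(2,3,1,3,3) & 6.72 & 3.672 & 12.96 & 122940\\
(3,1,2,3,3) & 6.73 & 3.673 & 12.89 & 122940\\
(3,2,1,3,3) & 6.83 & 3.683 & 12.19 & 122940\\ \hline
\end{tabular}
\end{table}

Now lower $\delta$ to $2135.2$, as in the proof of Theorem~\ref{th1}, and impose $D\leq\bar D$. If $\bar D$ is the size in any row of the table, then the sequence in that row is the only optimal one. For $\bar D=3.651$ it is $(1,3,2,3,3)$, which is not V-shaped.

The example extends to the items $1,\dots,n-2$ with $b=1/(2n)$. All orders then have different makespans, because $(2n+1)/(2n)$ is not a root of a nonzero integer polynomial whose coefficients are less than $2n$ in absolute value. Thus $(n-2)!$ different sequences occur as the unique optimum of P1 when only $\bar D$ is varied.

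\section{Conclusion}
\label{sec6}

Unless P${}={}$NP, the algorithm of Cheng and Cheng has no polynomial or pseudo-polynomial extension to a bounded or prescribed window size, to a quadratic size cost, or to two identical machines. With binary data, the single machine variants are NP-hard even when the normal processing times are 1 and 2. Our reductions use a deteriorating factor of order at most $1/n$, and their cost gaps may be exponentially small, so they do not exclude approximation schemes. The approximability of P1, P2 and P3, and their complexity for a fixed $b>0$, are left for future work.

\end{document}
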